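# Limits of Linear Data-Driven Learning Under Convex Model Uncertainty: An Exponential Worst-Case Cost From Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far linear learning laws, including those based on the extended state observer (ESO), can be carried from norm-bounded to convex model uncertainty. The plant is an unknown $p\times p$ matrix in a known compact convex set whose members have singular values in $[1,\kappa]$. A bank of $O(\kappa)$ ESOs achieves robust $k$-superstability on every such set, with disturbance gain $e^{O(\kappa)}$. For every $p\ge4$ and all large $\kappa$, an explicit two-parameter set shows that this growth in $\kappa$ is optimal. On that set, every linear iteration-invariant law that achieves even robust $k$-stability has order $\Omega(\kappa)$ and gain $e^{\Omega(\kappa)}$. Four is the exact threshold, since $O(\log\kappa)$ ESOs and a polynomial gain suffice for $p\le3$.

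**Index Terms.** Convex uncertainty, data-driven learning, extended state observer, iterative learning control, lower bound.

## I. Introduction

Learning from repeated trials lets a system track a target accurately although its model is poorly known. Iterative learning control (ILC) does this by correcting each input with the errors of earlier trials [1]. The correction is usually linear, is the same at every iteration, and has a short memory.

In [2], Meng treats such learning as feedback along the iteration axis. He introduces robust $k$-stability and $k$-superstability, under which the limiting error is governed by the first and the second difference of the disturbance, respectively. An ESO-based law, with $3p$ states for a square plant, achieves both under spectral radius conditions. Matrix inequalities verify these conditions for norm-bounded uncertainty. It is left open whether such a law exists for other uncertainty sets, such as polytopes, and whether more memory would help.

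The value of memory in ILC has been debated. In [3], lower-order laws are argued to converge faster under interval uncertainty, although the proofs are disputed in [4]. In [5], first-order learning is shown to be optimal in a stochastic setting. In robust control, the hyperbolic metric gives exact limits for a scalar uncertain parameter [6], and the order of a stable compensator cannot be bounded by the order of the plant [7]. Nonlinear feedback can outperform linear feedback under time-varying uncertainty [8], [9]. In [10], a compact set of stabilizable systems is given that no linear dynamic feedback stabilizes.

Convex sets of nonsingular static plants behave differently: a linear law always exists, and the issue is its cost. We know of no earlier result that determines this cost. Our contributions, for compact convex sets of $p\times p$ plants with singular values in $[1,\kappa]$, are as follows.

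1. We show that averaging $O(\kappa)$ copies of the ESO of [2] gives robust $k$-superstability on every such set, with gain $e^{O(\kappa)}$.
2. For $p\le3$, we reduce these bounds to $O(\log\kappa)$ and $\kappa^{O(1)}$ by choosing the nominal model suitably.
3. For $p\ge4$ and large $\kappa$, we construct a polytope with four vertices on which every robustly $k$-stable linear iteration-invariant law has order $\Omega(\kappa)$ and gain $e^{\Omega(\kappa)}$. The gain bound allows infinite memory. This is the main result.

Section II states the problem. Sections III and IV prove the upper and lower bounds. Section V gives applications and compares with nonlinear laws, and Section VI concludes.

*Notations:* Norms are Euclidean or spectral, $\rho(\cdot)$ is the spectral radius, and $\mathbb D$ is the open unit disc. For a sequence, $\Delta f_k=f_{k+1}-f_k$ and $f(\lambda)=\sum_{k\ge0}f_k\lambda^k$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

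## II. Problem Statement

### A. Convex Sets of Plants

As in [2], consider
$$Y_k=PU_k+N_k,\qquad E_k=Y_d-Y_k,\qquad k\ge0,$$
with input $U_k$, output $Y_k$, target $Y_d$ and bounded disturbance $N_k$, all in $\mathbb R^p$. The constant matrix $P$ is known only to lie in a set $\mathcal P$.

**Definition 1.** For $\kappa\ge2$, a nonempty set $\mathcal P\subset\mathbb R^{p\times p}$ is *$\kappa$-admissible* if it is compact and convex and all singular values of its members lie in $[1,\kappa]$.

Put $\beta_r=\sup_k\|\Delta^rN_k\|$ and $\beta_r^{ess}=\limsup_k\|\Delta^rN_k\|$. In the terms of [2, Definitions 1 and 2], a closed loop is *robustly $k$-stable* ($r=1$) or *robustly $k$-superstable* ($r=2$) if
$$\|E_k\|\le\chi_1(\beta_r)+\zeta_k,\qquad \limsup_k\|E_k\|\le\chi_2(\beta_r^{ess}).$$
Here $\chi_1,\chi_2$ are of class $\mathcal K_\infty$, and $\zeta_k$ is a decaying term due to the initial data.

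### B. Linear Laws and Their Cost

**Definition 2.** A *linear law* is an iteration-invariant rule $U_k=\sum_{i=1}^kC_iE_{k-i}$, with arbitrary real matrices $C_i$ that may depend on $\mathcal P$ but not on $P$. It has *order $n$* if it is generated from $\xi_0=0$ by
$$\xi_{k+1}=A_c\xi_k+B_cE_k,\qquad U_k=C_c\xi_k,\qquad \xi_k\in\mathbb R^n.$$
Its closed-loop matrix is then $A_P=A_c-B_cPC_c$.

Let $\gamma_r(P)$ be the least $\gamma$ such that $\limsup_k\|E_k\|\le\gamma\beta_r^{ess}$ for all bounded disturbances, or $\infty$ if there is none. The target plays no role, since it can be absorbed into $N_k$. The *gains* of the law are
$$\Gamma_r=\sup_{P\in\mathcal P}\gamma_r(P),\qquad r=1,2.$$
We call the law *attractive* if $\gamma_1(P)<\infty$ for each $P\in\mathcal P$.

**Problem Statement.** Find the order and the gain that linear laws require on the worst $\kappa$-admissible set.

*Remark 1.* Scaling the disturbance shows that robust $k$-stability implies $\gamma_1(P)\le\chi_2(1)$. Also $\Gamma_1\le2\Gamma_2$, because $\beta_2^{ess}\le2\beta_1^{ess}$. We therefore prove upper bounds for $\Gamma_2$, and lower bounds for $\Gamma_1$ under attractiveness alone.

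## III. Robust Design With a Bank of Observers

### A. Design in Any Dimension

Fix $P_0\in\mathcal P$ and positive weights $\pi_1,\dots,\pi_h$ with sum one. For $j=1,\dots,h$, run the ESO of [2] with bandwidth $\omega_j=2^{-j}$:
$$\begin{aligned}\widehat E^j_{k+1}&=\widehat E^j_k+\widehat D^j_k-P_0\Delta U_k+2\omega_j\widetilde E^j_k,\\ \widehat D^j_{k+1}&=\widehat D^j_k+\omega_j^2\widetilde E^j_k,\end{aligned}\tag{1}$$
where $\widetilde E^j_k=E_k-\widehat E^j_k$. Choose the input that makes the average prediction $\sum_j\pi_j\widehat E^j_{k+1}$ zero:
$$U_{k+1}=U_k+P_0^{-1}\sum_j\pi_j\big(\widehat E^j_k+\widehat D^j_k+2\omega_j\widetilde E^j_k\big).\tag{2}$$
This is a linear law of order $(2h+1)p$. Define
$$w(\lambda)=\sum_j\frac{\pi_j}{(1-(1-\omega_j)\lambda)^2},\qquad s=(1-\lambda)^2w,\qquad M=(1-s)P+sP_0.$$

As in disturbance observer design [11], robustness depends on the range of a scalar filter. Here the geometric spacing of the bandwidths keeps $s$ near $[0,1]$, and hence keeps $M$ near $\mathcal P$.

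**Lemma 1.** Let $\mathcal P$ be $\kappa$-admissible and $\varrho=1-2^{-h-1}$.

1. For each $|\lambda|\le1/\varrho$, there is $l\in\{0,\dots,h\}$ such that $\tau_l=\sum_{j>l}\pi_j$ satisfies
$$|s(\lambda)-\tau_l|\le24\sum_j\pi_j2^{-|j-l|}.\tag{3}$$
2. Suppose $\|M(\lambda)^{-1}\|\le B$ for all $|\lambda|\le1/\varrho$ and $P\in\mathcal P$. Then (1)–(2) is robustly $k$-superstable for all $P\in\mathcal P$, with $\Gamma_2\le B\kappa^28^{h+1}$ and $\rho(A_P)\le\varrho$.

*Proof.* 1): For $\lambda=0$, take $l=0$. Otherwise put $v=\lambda^{-1}-1$, so that $s=\sum_j\pi_js_j^2$ with $s_j=v/(v+\omega_j)$. Since $|1+v|\ge\varrho$,
$$|v+\omega_j|\ge\omega_j/2,\qquad\text{and hence}\qquad|v+\omega_j|\ge|v|/3.\tag{4}$$
Let $l$ be the number of indices with $\omega_j\ge|v|$. For $j\le l$, we have $|s_j|\le2|v|/\omega_j\le2\cdot2^{j-l}$. For $j>l$, we have $|1+s_j|\le4$ and $|1-s_j|\le3\omega_j/|v|\le6\cdot2^{l-j}$. Summation gives (3).

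2): Put $Z_k=E_k+P_0U_k$. By (1),
$$\widetilde E^j_{k+1}=(1-2\omega_j)\widetilde E^j_k+\Delta Z_k-\widehat D^j_k.\tag{5}$$
Taking one more difference and using the plant equation, we get
$$\widetilde E^j_{k+2}-2(1-\omega_j)\widetilde E^j_{k+1}+(1-\omega_j)^2\widetilde E^j_k=(I-P_0P^{-1})\Delta^2E_k-P_0P^{-1}\Delta^2N_k.$$
By (2), $E_k=\sum_j\pi_j\widetilde E_k^j$ for $k\ge1$. Passing to generating functions gives
$$E(\lambda)=-\lambda^2w\,PM^{-1}P_0P^{-1}(\Delta^2N)(\lambda)+PM^{-1}\iota(\lambda),$$
where $\iota$ depends on the initial data and is analytic for $|\lambda|\le1/\varrho$.

On this disc, $|\lambda^2w|\le4^{h+1}$ by (4). By Cauchy's estimate, the $k$th coefficient of the kernel acting on $\Delta^2N$ has norm at most $B\kappa^24^{h+1}\varrho^k$, and the coefficients of the last term decay like $\varrho^k$. Summing proves superstability and the bound on $\Gamma_2$.

Finally, take $Y_d=0$, $N=0$ and any initial state. Then $E$, $U=-P^{-1}E$, $\widetilde E^j$ and, by (5), $\widehat D^j$ are analytic on the same disc. Hence $\rho(A_P)\le\varrho$. ∎

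**Theorem 1.** Let $\mathcal P$ be $\kappa$-admissible, and take any $P_0\in\mathcal P$, $h=\lceil288\kappa\rceil$ and $\pi_j=1/h$. Then (1)–(2) is robustly $k$-superstable for all $P\in\mathcal P$. It has order $O(p\kappa)$, gain $\Gamma_2\le e^{O(\kappa)}$, and $\rho(A_P)\le1-e^{-O(\kappa)}$.

*Proof.* By (3), $|s-\tau_l|\le72/h\le1/(4\kappa)$. Thus $M$ is within $1/2$ of $(1-\tau_l)P+\tau_lP_0\in\mathcal P$, and Lemma 1 applies with $B=2$. ∎

### B. Improvement in Dimensions up to Three

Fewer observers suffice if the eigenvalues of $PP_0^{-1}$ avoid a sector
$$\mathcal S_\varepsilon=\{-t(1+\mathrm i\eta):t>0,\ |\eta|<\varepsilon\}.$$
In low dimensions this can always be arranged. The proof opens with the fixed point argument of [12].

**Lemma 2.** There is an absolute $\varepsilon>0$ with the following property. Every nonempty compact convex set $\mathcal P$ of nonsingular real $p\times p$ matrices, $p\le3$, contains a $P_0$ such that no $PP_0^{-1}$, $P\in\mathcal P$, has an eigenvalue in $\mathcal S_\varepsilon$.

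*Proof.* Appending an identity block, we may take $p=3$. Suppose the claim fails for some $\varepsilon<1/2$.

*Step i):* The relatively open sets $\{Q\in\mathcal P:PQ^{-1}\text{ has an eigenvalue in }\mathcal S_\varepsilon\}$, indexed by $P\in\mathcal P$, cover $\mathcal P$. Take a finite subcover, indexed by $P_i$, and a subordinate partition of unity $\alpha_i$. By Brouwer's theorem, $Q=\sum_i\alpha_i(Q)P_i$ for some $Q$. By Carathéodory's theorem, with repetitions if needed, we can write $Q=\sum_{i=1}^{10}\alpha_iP_i$, where $\alpha_i>0$ and each $P_iQ^{-1}$ has an eigenvalue in $\mathcal S_\varepsilon$.

The matrices $X_i=\alpha_iP_iQ^{-1}$ sum to $I$. By convexity, every nontrivial nonnegative combination of them has positive determinant. Each $X_i$ has an eigenvalue $-t_i(1+\mathrm i\eta_i)\in\mathcal S_\varepsilon$, and $\eta_i\ne0$ because $X_i+t_iI$ is such a combination.

Replace $X_i$ by $(X_i+t_iI/2)/(1+\sum_jt_j/2)$. The sum and the positivity are preserved, and the new parameters satisfy $\sum_it_i<1$ and $0<|\eta_i|<2\varepsilon$.

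*Step ii):* The matrix $V_i=X_i+t_iI$ has eigenvalues $\pm\mathrm i\eta_it_i$ and $\operatorname{tr}V_i>0$. The traces sum to less than $6$, so $\det V_i\le24\varepsilon^2t_i^2$.

Consider the cubic form $f(x)=\det(\sum_ix_iV_i)$ on $\mathbb R^{10}$, and let $m$ be the largest modulus of its $220$ coefficients. Since $f(1,\dots,1)\ge1$, we have $m\ge1/220$. If all $|v_j|\le1/2$, then
$$V_i+t_i\sum_jv_jV_j=X_i+t_i\sum_j\Big(1+v_j+\sum_lv_lt_l\Big)X_j$$
has nonnegative coefficients. So $f(e_i+t_iv)>0$, where $e_i$ is the $i$th unit vector. Expanding and dividing by $t_i^2$ gives
$$0<24\varepsilon^2+t_i^{-1}\nabla f(e_i)^{\mathrm T}v+\tfrac12v^{\mathrm T}\nabla^2f(e_i)v+t_if(v).\tag{6}$$

Taking $v=\pm\varepsilon e_j$ yields $\partial_jf(e_i)=O(m\varepsilon)$. Thus the coefficients of all $x_i^3$ and $x_i^2x_j$ are $O(m\varepsilon)$.

Adding (6) for $v$ and $-v$ yields $v^{\mathrm T}\nabla^2f(e_i)v>-48\varepsilon^2$. Take $v=(e_j\pm e_l)/2$ with $i,j,l$ distinct. The two diagonal entries involved are already $O(m\varepsilon)$, so the coefficient of $x_ix_jx_l$ is $O(m\varepsilon)$ too. Hence $m=O(m\varepsilon)$, which is impossible for small absolute $\varepsilon$. ∎

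**Theorem 2.** Let $\mathcal P$ be $\kappa$-admissible with $p\le3$. For suitable $P_0$, weights, and $h=O(\log\kappa)$, the law (1)–(2) is robustly $k$-superstable for all $P\in\mathcal P$, with $\Gamma_2\le\kappa^{O(1)}$ and $\rho(A_P)\le1-\kappa^{-O(1)}$.

*Proof.* Take $P_0$ and $\varepsilon$ from Lemma 2, and put $c=\sin(\frac12\arctan\varepsilon)$. An eigenvalue $\mu$ of $PP_0^{-1}$ satisfies $1/\kappa\le|\mu|\le\kappa$. Projecting on the bisector of the directions $1$ and $\mu$ gives, for $\tau\in[0,1]$,
$$|(1-\tau)\mu+\tau|\ge c\big((1-\tau)|\mu|+\tau\big)\ge\frac c3(1+|\mu|)\Big(\min\{\tau,1-\tau\}+\frac1\kappa\Big).\tag{7}$$

Let $\delta=c/1008$ and $h=2\lceil\log(1+\kappa)/\log(1+\delta)\rceil$. Choose $\pi_j=\pi_{h+1-j}=\pi_1(1+\delta)^{j-1}$ for $j\le h/2$. Summing the geometric series shows that $\pi_1\le\delta/\kappa$ and
$$\pi_{\max\{l,1\}}\le\pi_1+\delta\min\{\tau_l,1-\tau_l\}.$$
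Adjacent weights differ by a factor below $3/2$, so (3) gives
$$|s-\tau_l|\le168\,\pi_{\max\{l,1\}}\le\frac c6\Big(\min\{\tau_l,1-\tau_l\}+\frac1\kappa\Big).$$

With (7), this yields $|(1-s)\mu+s|\ge\frac12|(1-\tau_l)\mu+\tau_l|$. Multiplying over the eigenvalues,
$$|\det M|\ge2^{-p}\,|\det((1-\tau_l)P+\tau_lP_0)|\ge2^{-p}.$$
Since $\|M\|\le2\kappa$, Lemma 1 applies with $B=(4\kappa)^p$. ∎

*Remark 2.* Consider the norm-bounded sets $\{P_0+\Phi_1\Sigma\Phi_2:\|\Sigma\|\le1\}$ of [2]. Nonsingularity of all members forces $\|\Phi_2P_0^{-1}\Phi_1\|<1$, so the eigenvalues of $PP_0^{-1}$ have positive real parts. The last proof then gives a polynomial gain for every fixed $p$. The obstruction found next therefore cannot occur in that class.

## IV. Lower Bounds for All Linear Laws

### A. Analytic Preliminaries

For a linear law, put $C(\lambda)=\sum_{i\ge1}C_i\lambda^i$ and define the formal series
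$$S_P=(I+PC)^{-1},\qquad T_P=CS_P=P^{-1}(I-S_P).$$
They satisfy $T_P(0)=0$ and the resolvent identity
$$T_P-T_{P'}=T_P(P'-P)T_{P'}.\tag{8}$$

**Lemma 3.** If $\gamma_1(P)<\infty$, then $S_P$ and $T_P$ are analytic in $\mathbb D$ and continuous on its closure, where
$$\|S_P(\lambda)\|\le\sqrt2\,\gamma_1(P)|1-\lambda|.$$
In particular, $T_P(1)=P^{-1}$ and $\gamma_1(P)\ge1/\sqrt2$.

*Proof.* With $Y_d=0$, we have $E=-S_PN$. Every bounded $N$ gives a bounded $E$, so the coefficients of $S_P$ are absolutely summable.

Let $|\lambda|=1$, $\lambda\ne\pm1$, and $N_k=\operatorname{Re}(\lambda^{-k}v)$. The limiting mean square of $E_k$ is $\|S_P(\lambda)v\|^2/2$, whereas $\|\Delta N_k\|\le|1-\lambda|\|v\|$. With continuity, this proves the bound on the circle. To extend it inside, apply the maximum principle to $S_P/(1+\epsilon-\lambda)$ and let $\epsilon\downarrow0$. ∎

The next lemma uses the hyperbolic metric in the spirit of [6]. Its proof is the standard device behind Schwarz lemmas for eigenvalues (compare [13]).

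**Lemma 4.** Let $H:\mathbb D\to\mathbb C^{2\times2}$ be analytic and never have an eigenvalue in $(-\infty,0]$. Suppose that at a real point $\lambda_0$ its eigenvalues are $re^{\pm\mathrm i(\pi-\epsilon)}$, with $r>0$ and $0<\epsilon<\pi$. Then $\phi=\det H$ satisfies
$$\Big|\frac{\phi'(\lambda_0)}{\phi(\lambda_0)}\Big|\le\frac{8\tan(\epsilon/2)}{1-\lambda_0^2}.$$

*Proof.* Let $\sigma_1,\sigma_2$ be the square roots of the eigenvalues in the right half-plane. Near $\lambda_0$ they are analytic, and their values at $\lambda_0$ are $\alpha=\sqrt r\,e^{\mathrm i(\pi-\epsilon)/2}$ and $\bar\alpha$. The function
$$g=\prod_{i=1}^2\frac{\sigma_i-\alpha}{\sigma_i+\bar\alpha}=\frac{\det(H^{1/2}-\alpha I)}{\det(H^{1/2}+\bar\alpha I)}$$
maps $\mathbb D$ analytically into itself and vanishes at $\lambda_0$. At that point, $|g'|=|\sigma_1'/\sigma_1|/(2\tan(\epsilon/2))$. The Schwarz–Pick lemma therefore gives $|\sigma_1'/\sigma_1|\le2\tan(\epsilon/2)/(1-\lambda_0^2)$. The same holds for $\sigma_2$, and $\phi=\sigma_1^2\sigma_2^2$. ∎

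To bound the order, we need to know that a rational function of low degree cannot drift slowly over a long range. The proof starts from a Bernstein–Walsh estimate [14].

**Lemma 5.** Let $f$ be rational of degree at most $n$, with no pole on $[0,\infty]$. If $|tf'(t)|\le1$ for all $t>0$, then $|f(\infty)-f(0)|\le64n$.

*Proof.* Assume $f$ is nonconstant. Let $z_i$ be the square roots of its poles in the upper half-plane, listed with multiplicity. Put
$$g(z)=z^2f'(z^2),\qquad q_i(r)=\min\{r/|z_i|,|z_i|/r\},\qquad\sigma(r)=\sum_iq_i(r).$$
The function $g(z)\prod_i\big((z-z_i)/(z-\bar z_i)\big)^2$ has no pole in the closed upper half-plane, including infinity. Its modulus is at most one on the real line, and hence in that half-plane. Since $g$ is even, whenever $\sigma(r)\le1/4$ we get
$$\max_{|z|=r}|g(z)|\le\prod_i\Big(\frac{1+q_i}{1-q_i}\Big)^2\le\Big(\frac{1+\sigma}{1-\sigma}\Big)^2<3.$$

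Suppose $\sigma(r)\le1/8$, and put $L=1/(4\sigma(r))\ge2$. On the annulus $r/L\le|z|\le Lr$ we have $\sigma(|z|)\le1/4$, so $g$ is analytic and bounded by $3$ there. Its Laurent series has only even powers. It has no constant term, since $g=\frac z2\frac{d}{dz}f(z^2)$. Cauchy's estimates give
$$|g(r)|\le\frac6{L^2-1}\le128\sigma(r)^2\le16\sigma(r).$$
If $\sigma(r)>1/8$, the bound $|g(r)|\le16\sigma(r)$ follows from $|g(r)|\le1$. As $\int_0^\infty q_i\,dr/r=2$,
$$|f(\infty)-f(0)|\le2\int_0^\infty|g(r)|\,\frac{dr}r\le64n.\qquad∎$$

### B. A Two-Parameter Set of Plants

Let $0<\theta\le10^{-4}$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Define $\mathcal P_\theta$ as the set of $4\times4$ matrices
$$P(a,b)=\begin{bmatrix}I&aI+\theta(b-4)J\\aI&bI\end{bmatrix},\qquad\frac12\le b\le\frac{19}2,\quad b\ge4|a|-\frac72.\tag{9}$$
The parameters fill a trapezoid, so $\mathcal P_\theta$ is the convex hull of four matrices. For $p>4$, we use $\operatorname{diag}(P(a,b),I_{p-4})$.

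**Lemma 6.** All singular values of the members of $\mathcal P_\theta$ lie in $[3\theta/44,11]$.

*Proof.* Identify $J$ with $\mathrm i$. The resulting complex $2\times2$ matrix has the same singular values, Frobenius norm below $11$, and determinant
$$b-a^2-\mathrm i\theta a(b-4).\tag{10}$$
Suppose $|b-a^2|\le1/4$. Then (9) gives $|a|\ge1/2$ and $(|a|-2)^2\ge1/4$. The latter forces $b\le5/2$ or $b\ge6$, so $|a(b-4)|\ge3/4$. Thus (10) always has modulus at least $3\theta/4$, and the claim follows. ∎

The real part of (10) vanishes at the four points $(a,a^2)$ with $a\in\mathcal A=\{-3,-1,1,3\}$. There, only an imaginary part of size $O(\theta)$ keeps the plant nonsingular, and its signs alternate. We show next that a linear law can change these four margins essentially only by a quadratic in $a$. A quadratic cannot change sign three times, so the margins stay small.

Fix an attractive linear law on $\mathcal P_\theta$. For $p>4$, let $T_P$ now denote its leading $4\times4$ block. Identity (8) persists, because differences of plants are supported in that block. Put
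$$\Psi_1=\begin{bmatrix}\theta J\\I\end{bmatrix},\qquad\Psi_2=\begin{bmatrix}0&I\end{bmatrix},$$
so that $P(a,b+t)=P(a,b)+t\Psi_1\Psi_2$. For $a\in\mathcal A$, define
$$R_a=\Psi_2T_{P(a,a^2-1/2)}\Psi_1,\qquad H_a=I+R_a,\qquad F_a=(a^2-\tfrac12)I-R_a^{-1},$$
the last wherever $R_a$ is invertible. These $2\times2$ matrices are real for real $\lambda$.

**Lemma 7.** No $H_a(\lambda)$, $|\lambda|\le1$, has an eigenvalue in $(-\infty,0]$, and $\|F_a(1)-a^2I\|\le15\theta$. Moreover, there is $\lambda_*\in(0,1)$ with the following properties.

1. $[\lambda_*,1]$ is the largest interval ending at $1$ on which all $F_a$ exist and satisfy $\|F_a-a^2I\|\le1/4$.
2. On this interval, $F_a$ has eigenvalues $a^2+y_a\pm\mathrm i\eta_a$, with $|y_a|\le1/4$ and $0<\eta_a\le55\theta$.
3. For some $a\in\mathcal A$, $|y_a(\lambda_*)|\ge1/4-110\theta$.

*Proof.* *Step i): excluded eigenvalues.* For $t\in[0,1]$, the plant $P'=P(a,a^2-\frac12+t)$ belongs to $\mathcal P_\theta$. By (8),
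$$(I+tR_a)(I-t\Psi_2T_{P'}\Psi_1)=I.$$
So $R_a$ has no eigenvalue in $(-\infty,-1]$, which is the first claim.

*Step ii): an identity independent of the law.* Fix $P_*\in\mathcal P_\theta$. For real $\lambda\le1$ near $1$, define $G=T_{P_*}^{-1}-P_*$, with $2\times2$ blocks $G_{ij}$. Then $G(1)=0$, and (8) gives $T_P=(P+G)^{-1}$ for every $P\in\mathcal P_\theta$. Put $X=(I+G_{11})^{-1}$ and
$$L(a)=I-\theta(aI+G_{21})XJ,$$
$$W(a)=(aI+G_{21})X(aI+G_{12}-4\theta J)-G_{22}.$$
Eliminating the first block of $u$ from $(P(a,b)+G)u=\Psi_1$, with $b=a^2-\frac12$, gives $(bL(a)-W(a))R_a=L(a)$. Near $\lambda=1$ the matrix $L(a)$ is invertible, and hence
$$F_a=L(a)^{-1}W(a).\tag{11}$$
In particular,
$$F_a(1)-a^2I=\theta a(a^2-4)(I-\theta aJ)^{-1}J,\tag{12}$$
whose norm is at most $15\theta$.

With $\Lambda=L(0)^{-1}X$, equation (11) says that
$$F_a-\theta a\Lambda JF_a=\Lambda a^2+(\text{an affine function of }a).\tag{13}$$
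For $a=-3,-1,1,3$, let $(c_a)=(-1,3,-3,1)$ and $(d_a)=(1,-1,-1,1)/16$. The weights $c_a$ annihilate quadratics, and the weights $d_a$ extract their leading coefficient. Applying both to (13) and eliminating $\Lambda$ yields
$$\sum_ac_aF_a=\theta\Big(\sum_ad_aF_a\Big)\Big(I+\theta J\sum_ad_aaF_a\Big)^{-1}J\sum_ac_aaF_a.\tag{14}$$

*Step iii): continuation.* The condition in 1) says that each $R_a$ is the inverse of a matrix within $1/4$ of $-I/2$. These inverses form a compact set, so the condition is closed in $\lambda$. It holds near $1$ by (12), and fails at $0$, where $R_a=0$. This defines $\lambda_*\in(0,1)$. By maximality, $\|F_a(\lambda_*)-a^2I\|=1/4$ for some $a$.

On $[\lambda_*,1]$ we have
$$\Big\|\sum d_aF_a\Big\|\le\frac{17}{16},\qquad\Big\|\sum d_aaF_a\Big\|\le\frac18,\qquad\Big\|\sum c_aaF_a\Big\|\le51.$$
Both sides of (14) are therefore real-analytic on $[\lambda_*,1)$ and continuous at $1$. They agree near $1$, so they agree throughout. Consequently,
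$$\Big\|\sum_ac_aF_a\Big\|\le55\theta\qquad\text{on }[\lambda_*,1].\tag{15}$$

*Step iv): alternating signs.* An eigenvalue $a^2+z$ of $F_a$ has $|z|\le1/4$ and corresponds to the eigenvalue
$$\frac{z-1/2}{z+1/2}\tag{16}$$
of $H_a$. By Step i), $z$ is not real. The entries $f^a_{ij}$ of $F_a$ thus satisfy
$$(f^a_{11}-f^a_{22})^2<-4f^a_{12}f^a_{21}.\tag{17}$$
Hence $f^a_{21}$ and $-f^a_{12}$ share a sign that is constant on $[\lambda_*,1]$. By (12), it is the sign of $a(a^2-4)$, which is the sign of $c_a$.

There is therefore no cancellation in the off-diagonal entries of (15), and $|f^a_{12}|,|f^a_{21}|\le55\theta$. Since $\eta_a^2\le-f^a_{12}f^a_{21}$, this proves 2). By (17), the traceless part of $F_a$ has norm at most $110\theta$. Together with Step iii), this proves 3). ∎

### C. Bounds on Gain, Order, and Convergence Rate

**Theorem 3.** Let $p\ge4$ and $0<\theta\le10^{-4}$. Every attractive linear law on $\mathcal P_\theta$ satisfies
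$$\Gamma_1\ge\frac1{256}\,e^{1/(600\theta)}.$$
If it has finite order $n$, then also
$$n\ge\frac1{3\cdot10^6\,\theta},\qquad\max_{P\in\mathcal P_\theta}\rho(A_P)\ge1-2e^{-1/(600\theta)}.$$

*Proof.* *Step i): a slowly moving determinant.* Take $a$ from Lemma 7, part 3), and drop this index from $y$ and $\eta$. On $[\lambda_*,1]$, (16) gives
$$\phi:=\det H_a=\frac{(1/2-y)^2+\eta^2}{(1/2+y)^2+\eta^2}\le9.$$
The eigenvalues of $H_a$ have arguments $\pm(\pi-\epsilon)$, where
$$\epsilon=\arctan\frac\eta{1/2-y}+\arctan\frac\eta{1/2+y}.$$
By convexity of the tangent, $\tan(\epsilon/2)\le\eta/(2(1/4-y^2))\le8\eta/3$. Lemma 4 now gives
$$|(\log\phi)'(\lambda)|\le\frac{1200\,\theta}{1-\lambda^2},\qquad\lambda_*\le\lambda<1.\tag{18}$$

Yet $\phi$ must change by a fixed amount. At $\lambda_*$ we have $|y|\ge0.239$ and $\eta\le0.0055$. Together with (16), this gives
$$\phi(\lambda_*)\notin[\tfrac18,8],\qquad\phi(\lambda)\in[\tfrac49,\tfrac94]\ \text{ whenever }\|F_a(\lambda)-a^2I\|\le\tfrac1{10}.\tag{19}$$
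The logarithms of these two values differ by more than one. The second statement applies in particular at $\lambda=1$.

*Step ii): gain.* Assume $\Gamma_1<\infty$, and put $\lambda_1=1-1/(128\Gamma_1)\in(0,1)$. The following estimates hold for every $a\in\mathcal A$. By (10), $\|P(a,a^2-\frac12)^{-1}\|\le22$. So Lemma 3 gives, on $[\lambda_1,1]$,
$$\|R_a(\lambda)-R_a(1)\|\le32\Gamma_1(1-\lambda)\le\tfrac14.$$
Since $\|R_a(1)^{-1}\|\le0.51$, the matrix $R_a(\lambda)$ is invertible there, and
$$\|F_a(\lambda)-a^2I\|\le\frac{0.51^2/4}{1-0.51/4}+15\theta<\frac1{10}.$$
Thus $\lambda_*<\lambda_1$. Integrating (18) and using (19), we obtain
$$1\le600\,\theta\log\frac{1+\lambda_1}{1-\lambda_1}\le600\,\theta\log(256\Gamma_1).$$

*Step iii): order.* Let $P_\pm$ be the plants with parameters $(a,a^2\pm\frac12)$. By Sylvester's determinant identity,
$$\phi=\frac{\det(I+P_+C)}{\det(I+P_-C)}=\frac{\det(I-\lambda A_{P_+})}{\det(I-\lambda A_{P_-})},$$
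so $\phi$ is rational of degree at most $n$. The same is true of
$$f(t)=\phi\Big(\frac{1+\lambda_*t}{1+t}\Big),$$
which has no pole on $[0,\infty]$. By (18) and $\phi\le9$, we have $|tf'(t)|\le(1-\lambda)|\phi'(\lambda)|\le10800\,\theta$. By (19), $|f(\infty)-f(0)|>0.3$. Lemma 5 gives $0.3\le64\cdot10800\,\theta n$, which implies the stated bound.

*Step iv): rate.* Suppose $\rho(A_P)\le\varrho$ for all $P$, with $0<\varrho<1$. Then every $T_P$ is analytic for $|\lambda|<1/\varrho$. Identity (8) and Step i) of Lemma 7 extend to that disc. Applying Lemma 4 to $H_a(\cdot/\varrho)$ improves the right side of (18) to $1200\,\theta\varrho/(1-\varrho^2\lambda^2)$. Integration over $[\lambda_*,1]$ gives $1\le600\,\theta\log(2/(1-\varrho))$. ∎

**Corollary 1.** Let $\Gamma_r^*(p,\kappa)$ be the supremum, over $\kappa$-admissible sets, of the infimum of $\Gamma_r$ over linear laws. Define $n^*(p,\kappa)$ likewise from the least order of an attractive linear law. For $r=1,2$ and all $\kappa$ above an absolute constant,

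| Dimension | Gain $\Gamma_r^*$ | Order $n^*$ |
|---|---|---|
| $p\le3$ | at most $\kappa^{O(1)}$ | $O(\log\kappa)$ |
| $p\ge4$ | $e^{\Theta(\kappa)}$ | between $\Omega(\kappa)$ and $O(p\kappa)$ |

*Proof.* Take $\theta=162/\kappa$. By Lemma 6, the set $\frac{44}{3\theta}\mathcal P_\theta$ is $\kappa$-admissible. A common scaling of the plants can be absorbed into the law without changing its order or gains. Now combine Theorems 1–3 with Remark 1. ∎

*Remark 3.* The constants have not been optimized. The results identify the growth in $\kappa$ and are not numerically informative for moderate $\kappa$.

## V. Applications and Comparisons

### A. Consequences for ESO-Based Learning and ILC

The ESO-based laws of [2] have order $3p$. If $p\ge4$ and $\theta<1/(9\cdot10^6p)$, Theorem 3 shows that none of them is robustly $k$-stable on all of $\mathcal P_\theta$, whatever nominal model and gain matrices are selected. This includes the model-free design of [2, Theorem 7]. The bank in Theorem 1 succeeds on the same set, so high order is both necessary and sufficient there.

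The obstruction also occurs with independent interval parameters. Enlarge the trapezoid slightly, so that it still excludes the zeros $(0,0)$ and $(\pm2,4)$ of (10), and let $P_1,\dots,P_4$ be its vertex plants. For a small absolute $t_0>0$, the box $\{\sum_it_iP_i:t_0\le t_i\le1\}$ contains $\mathcal P_\theta$. Its singular values lie between $\Omega(\theta)$ and $O(1)$, so the same growth rates hold for it.

Finally, consider ILC of a square system with at least four outputs, whose first Markov parameter ranges over $\mathcal P_\theta$. If the linear law is causal along the time axis, the first sample of each trial forms a closed subsystem of the form studied here. The bounds on gain and order then hold for every trial length.

### B. Comparison With Nonlinear Laws

The exponential cost is not intrinsic to the uncertainty. A minimum-norm feedback, of the kind familiar from quadratic stabilization [8], avoids it. For $e\in\mathbb R^p$, let $\psi(e)$ be the point of least norm in the convex set $\{P^{\mathrm T}e:P\in\mathcal P\}$.

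**Theorem 4.** Let $\mathcal P$ be $\kappa$-admissible and $\nu=1/(7\kappa^2)$. The nonlinear law
$$\Delta^2U_k=\kappa^{-2}\psi(Q_k),\qquad Q_k=E_{k+1}-(1-\nu)E_k,$$
is robustly $k$-superstable for all $P\in\mathcal P$, with $\limsup_k\|E_k\|\le49\kappa^4\beta_2^{ess}$.

*Proof.* We have $e^{\mathrm T}P\psi(e)\ge\|\psi(e)\|^2\ge\|e\|^2$. Hence $\|e-\kappa^{-2}P\psi(e)\|^2\le(1-\kappa^{-2})\|e\|^2$. Moreover,
$$Q_{k+1}=Q_k-\kappa^{-2}P\psi(Q_k)+\nu(Q_k-\nu E_k)-\Delta^2N_k.$$
It follows that $V_k=\|Q_k\|+2\nu\|E_k\|$ satisfies $V_{k+1}\le(1-\nu/2)V_k+\|\Delta^2N_k\|$. Summing and using $\|E_k\|\le V_k/(2\nu)$ proves both claims. ∎

## VI. Conclusions

Robust $k$-superstability extends from norm-bounded uncertainty to every compact convex set of nonsingular square plants, once the single ESO is replaced by a bank. For linear iteration-invariant laws in each fixed dimension $p\ge4$, the worst-case cost is order $\Theta(\kappa)$ and gain $e^{\Theta(\kappa)}$. For $p\le3$, logarithmic order and polynomial gain suffice. From dimension four onward, a polynomial guarantee on all such sets therefore requires a law that is nonlinear or varies with the iteration.
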